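# The Size of Semidefinite Models for a Trust-Region Subproblem with Three Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region subproblem has exact semidefinite models of linear size. With a fixed number of additional quadratic constraints it can still be solved in polynomial time. We show that semidefinite models cannot match this, even approximately.

We exhibit three concentric ellipsoids in $\mathbb R^n$, one of them the unit ball, with the following property. Suppose a semidefinite program has a feasible set that does not depend on the objective, and bounds every normalized quadratic over the intersection with error at most $\varepsilon$. Then its order is at least $c\exp(c\min\{n^{1/10},\varepsilon^{-1/16}\})$. A similar bound holds for linear matrix inequalities that approximately express containment of an affine image of this intersection in a ball.

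Conversely, for a fixed number $k$ of convex quadratic constraints, including the ball, with bounded coefficients and a fixed Slater margin, we construct models with error $\varepsilon$ and order $n^3\exp(O(\varepsilon^{-k-5}))$. For our three ellipsoids, the best error of models of polynomial size therefore lies between two negative powers of $\log n$. The upper bound covers the two trust-region subproblem. The lower bound needs three constraints.

## Introduction

Consider the trust-region subproblem

$$\text{(TRS)}\qquad \min\ q(x):=x^TAx-2a^Tx\quad\text{s.t.}\quad\|x\|\le 1 .$$

Although $A$ may be indefinite, this problem is equivalent to a small semidefinite program. Rendl and Wolkowicz [19] use one of order $n+1$. Fortin [14] derives another, of order $2n+1$, from a linear matrix inequality stating that an affine image of the ball lies in the ball.

A principal motivation of [14] is the problem with further constraints,

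$$q^*:=\min\{q(x):x\in\mathcal F\},\qquad \mathcal F:=\{x: g_j(x)\le0,\ j=1,\dots,k\},\tag{1}$$

where the $g_j$ are quadratic and $g_1(x)=\|x\|^2-1$. The case of two ellipsoids is the two trust-region subproblem [13]. For fixed $k$, problem (1) is now known to be solvable in polynomial time to any precision [7]. Much work has gone into finding small semidefinite programs that are exact, or nearly exact, for such problems. We ask how far that effort can succeed.

Call $q$ *normalized* if $\|A\|\le1$ and $\|a\|\le1$. A *spectrahedron of order $d$* is an affine section of the cone of $d\times d$ positive semidefinite matrices. Following [9], a *semidefinite model* of order $d$ for $\mathcal F$ consists of

- a spectrahedron $\mathcal S$ of order $d$;
- a matrix $X_x\in\mathcal S$ for each $x\in\mathcal F$;
- an affine function $\ell_q$ for each normalized $q$, such that $\ell_q(X_x)=q(x)$ for all $x\in\mathcal F$.

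The model gives the bound $v(q):=\inf_{\mathcal S}\ell_q\le q^*$. It has *accuracy* $\varepsilon$ if $v(q)\ge q^*-\varepsilon$ for every normalized $q$.

Linear and second-order cone constraints count as diagonal blocks. The set $\mathcal S$ may depend on $\mathcal F$ in any way, but not on $q$. Thus the definition covers the standard relaxation, its strengthenings by fixed families of valid inequalities, and the moment hierarchies. It does not cover branching or cuts chosen after the objective is seen.

Our hard instance is explicit. For $n\ge8$, arrange $8\lfloor n/8\rfloor$ of the coordinates of $x$ into two lists of $\lfloor n/8\rfloor$ matrices of size $2\times2$. For $\kappa=1,2$, let $Q_\kappa(x)$ be the sum of the determinants in list $\kappa$. Define

$$\mathcal E_n:=\{x:\ \|x\|^2\le1,\quad \|x\|^2+Q_1(x)\le1,\quad \|x\|^2+Q_2(x)\le1\}.\tag{2}$$

The three quadratic forms commute, and their eigenvalues lie in $\{\frac12,1,\frac32\}$. Our main result, Theorem 2.1, is that every model of $\mathcal E_n$ with accuracy $\varepsilon$ has order

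$$d\ \ge\ c\,\exp\big(c\min\{n^{1/10},\ \varepsilon^{-1/16}\}\big).$$

No complexity assumption is used. Theorem 3.1 shows that exponential growth in a power of $1/\varepsilon$ is also sufficient, with only a factor $n^3$ for the dimension.

The idea of the lower bound is that one quadratic equation can verify a whole quadratic form in many hidden signs. Two verified forms suffice to produce a nonnegative quartic that is not a sum of squares. A small model would write this quartic, approximately, as a sum of squares of low degree in the signs, and we show that this is impossible.

Chapter 1 reviews earlier work. Chapter 2 proves the lower bound, and Chapter 3 constructs the models.

### 0.1 Notation

Unmarked norms are two-norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $X\succeq0$ for a positive semidefinite matrix and $\mathbb E$ for an expectation. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Dependence on a parameter is shown by a subscript. When $\varepsilon=0$, negative powers of $\varepsilon$ are read as $\infty$.

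## Chapter 1. Literature Review

### 1.1 Semidefinite Models

The containment inequality used by Fortin appears in [8]. Sturm and Zhang [24] obtain an exact model for a ball cut by one half-space.

For two ellipsoids the standard relaxation may have a gap. Burer and Anstreicher reduce it with second-order cone constraints [11], Anstreicher with Kronecker products [3], and Burer and Anstreicher, most recently, with the Lorentz separable cone [12]. For several ellipsoids, approximation factors logarithmic in their number are given in [18, 6].

On the algorithmic side, Bienstock [7] builds on Barvinok's feasibility test [5]. For fixed $k$, he finds a point that is feasible and optimal for (1) within $\varepsilon$, in time polynomial in the size of the data and in $\log(1/\varepsilon)$.

The construction in Chapter 3 combines conditioning to reduce correlations, as in [4], with the sketch of [2].

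### 1.2 Lower Bounds

Small semidefinite formulations correspond to small positive semidefinite factorizations [16, 9]. Lee, Raghavendra and Steurer [17] showed how to turn such factorizations into sums of squares of low degree. They obtained superpolynomial bounds for problems such as the maximum cut. For linear formulations, Rothvoss [20] showed that a polynomially solvable problem, matching, can need exponential size. Recent bounds concern separable states [15] and combinatorial problems [25].

The quadratic descriptions of all these problems use a growing number of constraints. We know of no earlier superpolynomial lower bound for approximate models with a fixed number of quadratic constraints. Scheiderer [22] rules out exact representations of many convex sets by magnifying a neighborhood of a point, but that argument gives no size bound for approximations.

We borrow the general strategy of [17] and the magnification idea of [22]. That singular curves carry nonnegative polynomials which are not sums of squares is known [21]. Derivative estimates were used for degree bounds by Stengle [23]. Smoothing of matrix-valued functions on product spaces also belongs to the recent work on combinatorial lower bounds, and we claim no priority for that device. We prove the version we need in Section 2.3.

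## Chapter 2. A Lower Bound for Three Ellipsoids

### 2.1 Background Results

The first two lemmas are standard [16, 10]. We include their short proofs.

**Lemma 2.1.** *Let $\mathcal S$ be a nonempty spectrahedron of order $d$, and let $\ell$ be affine and nonnegative on $\mathcal S$. Then there is $B\succeq0$ such that $\ell(X)=\operatorname{tr}(\operatorname{diag}(X,1)B)$ for all $X\in\mathcal S$.*

*Proof.* Every matrix of $\mathcal S$ has its range in that of an element of maximal rank. Restricted to this range, $\mathcal S$ is strictly feasible. Strong duality gives $B_0\succeq0$ with $\ell(X)-\inf_{\mathcal S}\ell=\operatorname{tr}(XB_0)$ on $\mathcal S$. Take $B=\operatorname{diag}(B_0,\inf_{\mathcal S}\ell)$. □

**Lemma 2.2.** *Let $U(\alpha)$ and $B(\beta)$ be finite families of positive semidefinite matrices of order $p$, with $\operatorname{tr}(U(\alpha)B(\beta))\le\Delta$ for all $\alpha,\beta$. Without changing these traces or increasing the order, we may assume $\operatorname{tr}U(\alpha)\le p$ and $\operatorname{tr}B(\beta)\le\Delta$.*

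*Proof.* Compress all matrices to the range of $\sum_\alpha U(\alpha)$. Choose a convex combination $\bar U$ of the $U(\alpha)$ with maximal determinant. Apply a congruence to the $U(\alpha)$, and the inverse congruence to the $B(\beta)$, so that $\bar U=I$. Optimality gives $\operatorname{tr}(U(\alpha)-I)\le0$. Also $\operatorname{tr}B(\beta)=\operatorname{tr}(\bar UB(\beta))\le\Delta$. □

### 2.2 A Quartic Built from Two Quadratic Forms

For $s\in\mathbb R^3$, define

$$P_1(s):=s_1^2+s_2^2,\qquad P_2(s):=s_1^2+s_3^2,\qquad H(s):=\sum_{\kappa=1}^2(P_\kappa(s)-s_2)^2 .$$

The zero set $\mathcal Z\subset[-1,1]^3$ of $H$ consists of the two ellipses

$$s^\pm(t)=\tfrac12\big(\sin t,\ 1-\cos t,\ \pm(1-\cos t)\big),$$

which are tangent at the origin. The function $s_2+s_3$ equals $1-\cos t$ on $s^+$ and vanishes on $s^-$.

**Lemma 2.3.** *There are constants $\gamma\in(0,1]$ and $\Lambda\ge1$ with the following properties.*

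1. *No polynomial map $\psi$ of degree at most two, with values in a Euclidean space, satisfies $\big|\,\|\psi(s)\|^2-(s_2+s_3+2\gamma)\big|\le\gamma$ on $\mathcal Z$.*
2. *$s_2+s_3+\gamma+\Lambda H(s)\ge0$ on $\mathbb R^3$.*

*Proof.* Let $\Sigma$ be the cone of functions $\|\psi\|^2$ on $\mathcal Z$, with $\psi$ as in item 1. Choose a basis of the quadratic functions on $\mathcal Z$ that is orthonormal for arc length. An element of $\Sigma$ has a positive semidefinite Gram matrix in this basis, and the trace of that matrix is the integral of the element. Hence $\Sigma$ is closed in the uniform norm.

Suppose $\|\psi\|^2=s_2+s_3$ on $\mathcal Z$. Then $\psi(s^-(t))=0$. Since $\|s^+(t)-s^-(t)\|=O(t^2)$, we get $1-\cos t=\|\psi(s^+(t))\|^2=O(t^4)$, which is false. Thus $s_2+s_3$ has positive distance from $\Sigma$. Any $\gamma\in(0,1]$ smaller than a third of this distance satisfies item 1.

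The closed set where $s_2+s_3+\gamma\le0$ does not meet $\mathcal Z$, and $H$ grows like $\|s\|^4$. So $|s_2+s_3+\gamma|/H$ is bounded on this set, which gives item 2. □

Fix these constants and put

$$F(s):=s_2+s_3+2\gamma+2\Lambda H(s)\ \ge\ \gamma .$$

For positive integers $L$ and $r$, let

$$\delta:=\frac1{Lr},\qquad M:=L^3r^2,\qquad R:=\delta M=L^2r .$$

Split $\{1,\dots,3M\}$ into blocks $I_1,I_2,I_3$ of size $M$. For $u\in\mathbb R^{3M}$, define $s(u)\in\mathbb R^3$ by $s_b(u):=R^{-1}\sum_{i\in I_b}u_i$.

**Lemma 2.4.** *There is an integer $L$ such that, for every $r\ge1$, no multilinear polynomial map $W_0$ of degree at most $2r$, with values in a Euclidean space, satisfies*

$$\Big|\,\|W_0(\xi)\|-\sqrt{F(s(\xi))}\Big|\le \frac1L\qquad\text{for all }\xi\in\{\pm1\}^{3M}.\tag{2.1}$$

*Proof.* Suppose (2.1) holds. In this proof, all constants are independent of $L$, $r$ and the dimension of the target space.

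For $\theta\in\mathbb R^3$, write $\theta(i):=\theta_b$ when $i\in I_b$. Let $\mathbb E_\theta$ refer to independent signs $\xi_i$ with means $\mu_i=\sin\theta(i)$. The expansion

$$W_0(\xi)=\sum_S\partial_SW_0(\mu)\prod_{i\in S}(\xi_i-\mu_i)$$

has orthogonal terms. Hence $\mathbb E_\theta\|W_0\|^2=\|\Psi(\theta)\|^2$, where

$$\Psi(\theta):=\Big(\partial_SW_0(\mu)\prod_{i\in S}\cos\theta(i)\Big)_S .$$

This is a trigonometric polynomial of degree at most $2r$. By (2.1) and the triangle inequality in $L^2$,

$$\Big|\,\|\Psi(\theta)\|-\big(\mathbb E_\theta F(s(\xi))\big)^{1/2}\Big|\le1/L .$$

The vector $s(\xi)$ has mean $(\delta^{-1}\sin\theta_b)_{b=1}^3$. Since $M/R^2=1/L$, its centered second and fourth moments are $O(1/L)$ and $O(1/L^2)$. As $F$ is a quartic with $F\ge\gamma$, it follows that

$$\|\Psi(\theta)\|\le C(1+\|\theta\|/\delta)^2\qquad(\theta\in\mathbb R^3),\tag{2.2}$$

$$\|\Psi(\delta s)\|=\sqrt{F(s)}+O(1/L)\qquad(s\in\mathcal Z).\tag{2.3}$$

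Fix a Schwartz function $\chi$ on $\mathbb R^3$ with $\int e^{-i\omega^Tw}\chi(w)\,dw=1$ for $\omega\in[-2,2]^3$. Then $\Psi(\theta)=\int\Psi(\theta-w/r)\chi(w)\,dw$. For any partial derivative $\partial^3$ of order three, this gives

$$\partial^3\Psi(\theta)=r^3\int\Psi(\theta-w/r)\,\partial^3\chi(w)\,dw .$$

If $\|\theta\|\le2\delta$, then $\|\theta-w/r\|/\delta\le2+L\|w\|$. So (2.2) yields $\|\partial^3\Psi(\theta)\|\le Cr^3L^2$.

Let $\psi$ be the Taylor polynomial of degree two of $s\mapsto\Psi(\delta s)$ at the origin. On $\mathcal Z$ the remainder is at most $C\delta^3r^3L^2=C/L$. By (2.3), and since $H=0$ on $\mathcal Z$,

$$\|\psi(s)\|^2=s_2+s_3+2\gamma+O(1/L)\qquad(s\in\mathcal Z).$$

For large $L$ this contradicts item 1 of Lemma 2.3. □

From now on $L$ is fixed, and it counts as an absolute constant.

### 2.3 Hiding Signs in Tables

A *table* of length $D$ is an array $\alpha\in\{\pm1\}^{D\times2}$. A *view* $\beta$ consists of a marked row $l^*$ and, for each other row $l$, a column $c_l\in\{1,2\}$ and a sign $\sigma_l$. Tables and views carry the uniform distributions.

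For $\zeta\in\{\pm1\}^2$, a table *agrees* with $(\beta,\zeta)$ if its row $l^*$ equals $\zeta$ and $\alpha_{l,c_l}=\sigma_l$ for all $l\ne l^*$. For a function $\phi$ of the table, let $T_\zeta\phi(\beta)$ be the average of $\phi$ over the tables that agree with $(\beta,\zeta)$. Put $\bar T:=\frac14\sum_\zeta T_\zeta$.

**Lemma 2.5.** *For every real function $\phi$ of the table,*

$$\sum_\zeta\mathbb E\,(T_\zeta\phi-\bar T\phi)^2\le\frac8D\big(\mathbb E\,\phi^2-\mathbb E\,(\bar T\phi)^2\big).$$

*Proof.* Expand $\phi$ in the monomials indexed by sets $S$ of entries, with coefficients $\hat\phi(S)$. Call an entry visible if it lies in the marked row or is one of the $(l,c_l)$. Fix $l^*$ and the $c_l$. Then $T_\zeta$ keeps the monomials whose entries are all visible. Among those, $\bar T$ keeps the ones that avoid the marked row. The retained monomials are orthonormal functions of $\zeta$ and the $\sigma_l$.

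Suppose $S$ meets $j\ge1$ rows. The probability that $S$ is visible and meets the marked row is at most $(j/D)2^{-(j-1)}\le1/D$. So the left side is at most $(4/D)\sum_{S\ne\varnothing}\hat\phi(S)^2$.

The probability that $S$ is visible and avoids the marked row is at most $1/2$. So the expression in parentheses on the right is at least $\frac12\sum_{S\neq\varnothing}\hat\phi(S)^2$. □

**Lemma 2.6.** *Let $X,Y\succeq0$ and $N:=X^{1/2}-Y^{1/2}$. Then*

$$\|NY^{1/2}\|_F\le\|X-Y\|_F,\qquad\|N^2\|_F\le2\|X-Y\|_F .$$

*Proof.* Let $(x_i,u_i)$ and $(y_j,w_j)$ be orthonormal eigenpairs of $X$ and $Y$. Then

$$\|NY^{1/2}\|_F^2=\sum_{i,j}(\sqrt{x_i}-\sqrt{y_j})^2y_j\,(u_i^Tw_j)^2\le\sum_{i,j}(x_i-y_j)^2(u_i^Tw_j)^2=\|X-Y\|_F^2 .$$

By symmetry the same bound holds for $NX^{1/2}$. Finally, $N^2=NX^{1/2}-NY^{1/2}$. □

For $m$-tuples of tables, views and pairs of signs, agreement is required in each component, and $T_\zeta$ again denotes the average over the agreeing tuples. Given $\lambda\ge1$ and $\zeta\in\{\pm1\}^2$, let

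$$\mathbf v(\zeta):=(1,\lambda^{-1}\mathbf e_\zeta)\in\mathbb R^5,$$

where the $\mathbf e_\zeta$ are the four coordinate vectors of $\mathbb R^4$.

**Lemma 2.7.** *Let $D\ge144\lambda^4$. Let $U$ be a function of $m$ tables whose values are positive semidefinite matrices of order $p$. Then there is a function $\Gamma\succeq0$ of $m$ views such that $\mathbb E\|\Gamma\|_F^2\le\mathbb E\|U\|_F^2$ and, for all $\beta$ and $\zeta=(\zeta_1,\dots,\zeta_m)$,*

$$T_\zeta U(\beta)=V(\zeta)^T\,\Gamma(\beta)\,V(\zeta),\qquad V(\zeta):=\mathbf v(\zeta_m)\otimes\dots\otimes\mathbf v(\zeta_1)\otimes I_p .$$

*Proof.* First let $m=1$. For each view, put $G_\zeta:=T_\zeta U$, $\bar G:=\bar TU$ and $N_\zeta:=G_\zeta^{1/2}-\bar G^{1/2}$. Let $K$ be the block row consisting of $\bar G^{1/2}$ followed by the four matrices $\lambda N_\zeta$, and set $\Gamma:=K^TK$. Since $KV(\zeta)=G_\zeta^{1/2}$, the required identity holds.

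Write $\eta_\zeta:=\|G_\zeta-\bar G\|_F$. By Lemma 2.6,

$$\begin{aligned}\|\Gamma\|_F^2=\|KK^T\|_F^2&=\Big\|\bar G+\lambda^2\sum_\zeta N_\zeta^2\Big\|_F^2\\&\le\|\bar G\|_F^2+2\lambda^2\sum_\zeta\eta_\zeta^2+4\lambda^4\Big(\sum_\zeta\eta_\zeta\Big)^2\\&\le\|\bar G\|_F^2+18\lambda^4\sum_\zeta\eta_\zeta^2 .\end{aligned}$$

Average over the view and apply Lemma 2.5 to each entry of $U$. Since $144\lambda^4/D\le1$, we obtain $\mathbb E\|\Gamma\|_F^2\le\mathbb E\|U\|_F^2$.

For general $m$, apply this construction to the first table, holding the others fixed. The result is a positive semidefinite function of one view and $m-1$ tables. Apply the construction to this function and the second table, and continue in the same way. The mean square never increases. The identities are linear in the matrix functions, so they compose to give the stated one. □

### 2.4 Constructing the Objectives

Given $r\ge1$, put

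$$m:=4M^2,\qquad\lambda^2:=6m/r,\qquad D:=144\lambda^4,\qquad n_0:=4mD .$$

These are integers, and $n_0=C_1r^{10}$ for an absolute constant $C_1$. Assume $n\ge n_0$.

We use $m$ tables of length $D$, indexed by triples $e=(\kappa,i,j)$:

- for $\kappa=1$, the pair $(i,j)$ ranges over $(I_1\times I_1)\cup(I_2\times I_2)$;
- for $\kappa=2$, it ranges over $(I_1\times I_1)\cup(I_3\times I_3)$.

For $\xi\in\{\pm1\}^{3M}$, define $\zeta(\xi)$ by $\zeta_e(\xi):=(\xi_i,\xi_j)$.

To each row $l$ of each table $e=(\kappa,i,j)$, assign its own $2\times2$ matrix from list $\kappa$ in (2). This is possible because $2M^2D=n_0/8$. Let $Y_{e,l}$ denote that matrix for the scaled vector $y:=\sqrt{n_0}\,x$.

An $m$-tuple $\alpha$ of tables defines a point $x(\alpha)$ as follows. If row $l$ of table $e$ is $(t_1,t_2)$, set

$$Y_{e,l}=\begin{pmatrix}1&t_2\\t_1&t_1t_2\end{pmatrix},$$

and set all unassigned coordinates to zero. Then $\|x(\alpha)\|=1$ and $Q_1(x(\alpha))=Q_2(x(\alpha))=0$. So $x(\alpha)\in\mathcal E_n$, with all three constraints active.

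**Lemma 2.8.** *There is an absolute constant $C_2\ge1$ such that, with $\Delta:=C_2r^{16}$, every $m$-tuple $\beta$ of views has a quadratic polynomial $f_\beta$ satisfying:*

1. *$f_\beta\ge0$ on $\mathcal E_n$;*
2. *$|f_\beta|\le\Delta$ on the unit ball;*
3. *$f_\beta(x(\alpha))+\gamma=F(s(\xi))$ whenever $\alpha$ agrees with $(\beta,\zeta(\xi))$.*

*Proof.* Let $\mathcal L$ be the affine space of the points $x$ that satisfy three conditions.

- The unassigned coordinates vanish.
- For an unmarked row $l$ of table $e$ with $c_l=1$, the second row of $Y_{e,l}$ is $\sigma_l$ times the first. If $c_l=2$, the same holds for the columns.
- There are $u\in\mathbb R^{3M}$ and reals $w_e$ such that the matrix of the marked row of each table $e=(\kappa,i,j)$ is $\begin{pmatrix}1&u_j\\u_i&w_e\end{pmatrix}$.

On $\mathcal L$, the $u_i$ and $w_e$ are read from distinct coordinates of $y$. So $s:=s(u)$ and

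$$\hat P_\kappa:=R^{-2}\sum_{e=(\kappa,i,j)}w_e$$

are linear functions of $x$. The matrices of the unmarked rows are singular. Therefore, on $\mathcal L$,

$$n_0Q_\kappa(x)=\sum_{e=(\kappa,i,j)}(w_e-u_iu_j)=R^2\big(\hat P_\kappa-P_\kappa(s)\big).\tag{2.4}$$

Define a quadratic function on $\mathcal L$ by

$$\varphi(x):=s_2+s_3+\gamma+2\Lambda\sum_\kappa(\hat P_\kappa-s_2)^2 .$$

Use the inequality $2(t+t')^2\ge t^2-2t'^2$ with $t=P_\kappa(s)-s_2$ and $t'=\hat P_\kappa-P_\kappa(s)$. By (2.4) and item 2 of Lemma 2.3,

$$\varphi(x)\ge-2\Lambda n_0^2R^{-4}\sum_\kappa Q_\kappa(x)^2\qquad(x\in\mathcal L).\tag{2.5}$$

If $\alpha$ agrees with $(\beta,\zeta(\xi))$, then $x(\alpha)\in\mathcal L$ with $u=\xi$ and $\hat P_\kappa=P_\kappa(s(\xi))$. Hence $\varphi(x(\alpha))+\gamma=F(s(\xi))$. In particular, $\mathcal L$ contains a unit vector.

For any $x$, let $x'$ be its orthogonal projection on $\mathcal L$. If $\|x\|\le1$, then $\|x-x'\|\le2$ and $\|x'\|\le3$. Write $g_{\kappa+1}:=g_1+Q_\kappa$ for the last two constraint functions in (2). The matrix of $Q_\kappa$ has norm $\frac12$. So, for $x\in\mathcal E_n$,

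$$|Q_\kappa(x')-Q_\kappa(x)|\le2\|x-x'\|,\qquad 2Q_\kappa(x)^2\le|Q_\kappa(x)|\le-g_1(x)-g_{\kappa+1}(x).$$

Consequently, on $\mathcal E_n$,

$$\sum_\kappa Q_\kappa(x')^2\le\pi(x):=16\|x-x'\|^2-2g_1(x)-g_2(x)-g_3(x).$$

Now define

$$f_\beta(x):=\varphi(x')+2\Lambda n_0^2R^{-4}\,\pi(x).$$

This is a quadratic polynomial, because $x'$ is affine in $x$. Item 1 follows from (2.5). Item 3 holds because $\pi$ vanishes at the agreeing points.

For item 2, let $\|x\|\le1$. Then $|\pi(x)|\le C$. Since $M\le R^2$ and $\|x'\|\le3$, the Cauchy–Schwarz inequality bounds $|s_b|$ and $|\hat P_\kappa|$ at $x'$ by $C\sqrt{n_0}$. Thus $|f_\beta|\le C(n_0+n_0^2r^{-4})\le C_2r^{16}$. □

### 2.5 The Lower Bound

**Lemma 2.9.** *Let $n\ge C_1r^{10}$. Suppose there are positive semidefinite matrices $U(\alpha)$ and $B(\beta)$ of order $p$ with*

$$f_\beta(x(\alpha))+\gamma=\operatorname{tr}\big(U(\alpha)B(\beta)\big)\qquad\text{for all }\alpha,\beta .\tag{2.6}$$

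*Then $p\ge2^r/(Cr^{16})$.*

*Proof.* By Lemma 2.2, we may assume $\|U(\alpha)\|_F\le\operatorname{tr}U(\alpha)\le p$ and $\operatorname{tr}B(\beta)\le\Delta+1$. Apply Lemma 2.7, and fix $\beta$ with $\|\Gamma(\beta)\|_F\le p$. Define

$$W(\xi):=\Gamma(\beta)^{1/2}\,V(\zeta(\xi))\,B(\beta)^{1/2}.$$

Average (2.6) over the tuples $\alpha$ that agree with $(\beta,\zeta(\xi))$. By item 3 of Lemma 2.8,

$$\|W(\xi)\|_F^2=\operatorname{tr}\big(T_{\zeta(\xi)}U(\beta)\,B(\beta)\big)=F(s(\xi)).$$

In each factor of $V$, write $\mathbf v(\zeta_e)=(1,0)+(0,\lambda^{-1}\mathbf e_{\zeta_e})$, and expand the product of the $m$ vectors. We obtain one term for each set $J$ of tables. These terms are mutually orthogonal. The term for $J$ has norm $\lambda^{-|J|}$ and depends on at most $2|J|$ of the signs $\xi_i$.

Let $W_0$ be obtained from $W$ by keeping only the terms with $|J|\le r$. On the cube, $W_0$ is a multilinear polynomial of degree at most $2r$. Since $\lambda^2=6m/r$, we have $\binom mi\lambda^{-2i}\le(3m/(i\lambda^2))^i\le2^{-i}$ for $i>r$. Hence

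$$\|W(\xi)-W_0(\xi)\|_F^2\le\|\Gamma(\beta)\|\,\operatorname{tr}B(\beta)\sum_{i>r}\binom mi\lambda^{-2i}\le p\,(\Delta+1)\,2^{-r}.$$

By Lemma 2.4, the right side must exceed $L^{-2}$. □

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for all $n\ge8$ and $\varepsilon\ge0$, every semidefinite model of $\mathcal E_n$ with accuracy $\varepsilon$ has order*

$$d\ \ge\ c\,\exp\big(c\min\{n^{1/10},\ \varepsilon^{-1/16}\}\big).$$

*Proof.* Let $r$ be the largest integer with $C_1r^{10}\le n$ and $2C_2r^{16}\varepsilon\le\gamma$. If $r$ is below an absolute constant, the claim follows from $d\ge1$ for $c$ small enough. So assume $r$ is large.

Write $f_\beta(x)=x^TAx-2a^Tx+f_\beta(0)$. Comparing the values at $x$, $-x$ and $0$ gives

$$|f_\beta(0)|\le\Delta,\qquad\|A\|\le2\Delta,\qquad\|a\|\le\Delta/2 .\tag{2.7}$$

So $q:=(f_\beta-f_\beta(0))/(2\Delta)$ is normalized. On the spectrahedron of the model,

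$$2\Delta\,\ell_q+f_\beta(0)+\gamma\ \ge\ \min_{\mathcal E_n}f_\beta-2\Delta\varepsilon+\gamma\ \ge\ 0 .$$

At $X_x$, the left side equals $f_\beta(x)+\gamma$. Lemma 2.1 therefore gives (2.6) with $p=d+1$ and $U(\alpha)=\operatorname{diag}(X_{x(\alpha)},1)$. By Lemma 2.9, $d+1\ge2^r/(Cr^{16})$. Finally, $r\ge c\min\{n^{1/10},\varepsilon^{-1/16}\}$. □

### 2.6 Containment in a Ball

Consider the set of affine maps that send $\mathcal E_n$ into the unit ball,

$$\mathcal K_n:=\{(Z,z)\in\mathbb R^{n\times n}\times\mathbb R^n:\ \|Zx+z\|\le1\ \text{ for all }x\in\mathcal E_n\}.$$

If $\mathcal E_n$ is replaced by the ball, this set is described exactly by the inequality of order $2n+1$ in [14, Lemma 2.1]. With three ellipsoids, even a close approximation must be large.

**Corollary 2.1.** *Let $0\le\varepsilon<1$. Let $\mathcal K$ be an affine image of a spectrahedron of order $d$, with $(1-\varepsilon)\mathcal K_n\subseteq\mathcal K\subseteq\mathcal K_n$. Then*

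$$d\ge c\exp\big(c\min\{n^{1/10},\varepsilon^{-1/32}\}\big).$$

*Proof.* Take the largest $r$ with $C_1r^{10}\le n$ and $64\Delta^2\varepsilon\le\gamma^2$. As before, we may assume $r$ is large. With the notation of (2.7), put

$$w(x):=(A+f_\beta(0)I)x-2a,\qquad\eta:=\gamma/(16\Delta^2).$$

On the unit ball, $\|w(x)\|\le4\Delta$ and $x^Tw(x)=f_\beta(x)-f_\beta(0)(1-\|x\|^2)$. Since $2\eta\Delta\le1$ and $f_\beta\ge0$ on $\mathcal E_n$, we get $\|x-\eta w(x)\|^2\le1+16\eta^2\Delta^2$ there. As $\varepsilon\le\eta\gamma/4$ and $\eta\gamma\le1$,

$$\|x-\eta w(x)\|\le1+\tfrac12\eta\gamma\le(1-\varepsilon)(1+\eta\gamma)\qquad(x\in\mathcal E_n).$$

So the affine map $x\mapsto(x-\eta w(x))/(1+\eta\gamma)$ belongs to $\mathcal K$.

For $x=x(\alpha)$, the function $(Z,z)\mapsto1-x^T(Zx+z)$ is affine and nonnegative on $\mathcal K$. At the map just constructed it equals $\eta(f_\beta(x)+\gamma)/(1+\eta\gamma)$. Lemma 2.1 again gives a factorization (2.6) of order $d+1$, and Lemma 2.9 applies. □

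## Chapter 3. An Upper Bound for Any Fixed Number of Constraints

Throughout this chapter, $\mathcal F$ is as in (1) and is nonempty. We assume

$$g_j(x)=x^TA_jx-2a_j^Tx+c_j,\qquad\|A_j\|\le2,\qquad\|a_j\|\le2 .\tag{3.1}$$

### 3.1 Estimating a Point of the Ball

**Lemma 3.1.** *For every integer $h\ge2$ there are points $z_1,\dots,z_K\in\mathbb R^n$, with $K\le n^2h^{Ch}$, such that each $x$ in the unit ball has a probability vector $p(x)$ satisfying*

$$\sum_{\omega=1}^Kp_\omega(x)(x-z_\omega)(x-z_\omega)^T\preceq\frac7hI .$$

*Proof.* Let $G$ be a random $h\times n$ matrix whose entries are four-wise independent uniform signs. Such a matrix exists on a sample space of size $O(h^2n^2)$ [1].

If $\|Gx\|>h$, put $z:=0$. Otherwise, round each entry of $Gx$ toward zero to a multiple of $h^{-1/2}$. Call the result $w$, so that $\|w-Gx\|\le1$, and put $z:=G^Tw/h$. All possible values of $z$ lie in a set of at most $O(h^2n^2)(2h^{3/2}+1)^h$ points that does not depend on $x$. Let $p(x)$ be the law of $z$.

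Fix a unit vector $u$. The $h$ products $(Gu)_i(Gx)_i$ are uncorrelated, with mean $u^Tx$ and variance at most $2$. Thus

$$\mathbb E\big(u^T(G^TGx/h-x)\big)^2\le2/h .$$

The event $\|Gx\|>h$ has probability at most $1/h$, and on it $|u^T(z-x)|\le1$. Off this event, rounding changes $u^Tz$ by at most $\|Gu\|/h$. Since $\mathbb E\|Gu\|^2=h$,

$$\mathbb E\big(u^T(z-x)\big)^2\le\frac1h+\frac4h+\frac2h .\qquad□$$

### 3.2 The Semidefinite Program

For a quadratic $g(x)=x^TAx-2a^Tx+c_0$ and a matrix $X=\begin{pmatrix}p&y^T\\y&S\end{pmatrix}$, write

$$g[X]:=\operatorname{tr}(AS)-2a^Ty+c_0p .$$

Our model has one block $X_\omega$ of order $n+1$, with upper left entry $p_\omega$, for each point of Lemma 3.1:

$$\begin{aligned}v(q)=\min\quad&\sum_\omega q[X_\omega]\\\text{s.t.}\quad&X_\omega\succeq0,\qquad g_j[X_\omega]\le0\quad\text{for all }\omega,j,\qquad\sum_\omega p_\omega=1,\\&\sum_\omega\begin{pmatrix}-z_\omega&I\end{pmatrix}X_\omega\begin{pmatrix}-z_\omega&I\end{pmatrix}^T\preceq\frac7hI .\end{aligned}\tag{3.2}$$

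By Lemma 3.1, each $x\in\mathcal F$ gives the feasible solution $X_\omega=p_\omega(x)\binom1x\binom1x^T$, with objective value $q(x)$. With slack variables, (3.2) is therefore a model of order $K(n+1+k)+n$. The constraints $g_1[X_\omega]\le0$ make its feasible set compact.

### 3.3 Constructing a Nearly Optimal Solution

**Theorem 3.1.** *Assume (3.1), and let $0<\varepsilon\le1$. For a suitable $h$, depending only on $k$ and $\varepsilon$, the model (3.2) has order at most $n^3\exp(C_k\varepsilon^{-k-5})$ and has the following properties.*

1. *For every normalized $q$, there is $x$ with $q(x)\le v(q)+\varepsilon$ and $g_j(x)\le\varepsilon$ for all $j$.*
2. *If the $g_j$ are convex, and some $x_0$ satisfies $g_j(x_0)\le-\sigma<0$ for all $j$, then the model has accuracy $12\varepsilon/\sigma$.*

*Proof.* 1. Put $\tau:=\varepsilon/3$ and take an optimal solution of (3.2). A block with $p_\omega=0$ is zero and may be discarded. Write each remaining block as

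$$X_\omega=p_\omega\begin{pmatrix}1&\mu_\omega^T\\\mu_\omega&\mu_\omega\mu_\omega^T+\Sigma_\omega\end{pmatrix},\qquad\Sigma_\omega\succeq0 .$$

The constraints give

$$\|\mu_\omega\|^2+\operatorname{tr}\Sigma_\omega\le1,\qquad g_j(\mu_\omega)+\operatorname{tr}(A_j\Sigma_\omega)\le0,\qquad\sum_\omega p_\omega\Sigma_\omega\preceq\frac7hI .$$

The numbers $v_\omega:=q(\mu_\omega)+\operatorname{tr}(A\Sigma_\omega)$ lie in $[-3,3]$ and have weighted mean $v(q)$. By Markov's inequality, the indices with $v_\omega\le v(q)+\tau$ have total weight at least $\tau/7$.

Cover $[-2,2]^{k+1}$ by at most $(5/\tau)^{k+1}$ cubes of side $\tau$. Group these indices according to the cube that contains

$$\big(\operatorname{tr}(A\Sigma_\omega),\ \operatorname{tr}(A_1\Sigma_\omega),\ \dots,\ \operatorname{tr}(A_k\Sigma_\omega)\big).$$

Some group has weight $\rho\ge(\tau/7)(\tau/5)^{k+1}$. Let $\bar\Sigma$ be the weighted average of the $\Sigma_\omega$ in this group. Then $\operatorname{tr}\bar\Sigma\le1$ and $\|\bar\Sigma\|\le7/(h\rho)$.

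Fix any $\omega$ in the group, and draw $x$ from the normal law with mean $\mu_\omega$ and covariance $\bar\Sigma$. Replacing $\Sigma_\omega$ by $\bar\Sigma$ changes each of the $k+1$ traces by at most $\tau$. Hence

$$\mathbb E\,q(x)\le v(q)+2\tau,\qquad\mathbb E\,g_j(x)\le\tau .$$

Moreover,

$$\operatorname{Var}g_j(x)=4\|\bar\Sigma^{1/2}(A_j\mu_\omega-a_j)\|^2+2\operatorname{tr}\big((A_j\bar\Sigma)^2\big)\le72\|\bar\Sigma\|,$$

and the same bound holds for $q$.

We may choose $h\le C_k\varepsilon^{-k-4}$ so that $504(k+1)/(h\rho)<\tau^2$. By Chebyshev's inequality, with positive probability all $k+1$ functions are within $\tau$ of their means. This proves item 1. The bound on the order follows from $h\log h\le C_k\varepsilon^{-k-5}$.

2. Take $x$ from item 1, so that $\|x\|\le\sqrt2$. Note that $\|x_0\|\le1$ and $\sigma\le1$. With $t:=\varepsilon/(\varepsilon+\sigma)$, convexity shows that $\tilde x:=(1-t)x+tx_0$ lies in $\mathcal F$. Also,

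$$|q(\tilde x)-q(x)|\le\|\tilde x-x\|\,(\|\tilde x\|+\|x\|+2)\le11t .$$

Therefore $q^*\le v(q)+\varepsilon+11\varepsilon/\sigma\le v(q)+12\varepsilon/\sigma$. □

**Corollary 3.1.** *Fix $\nu\ge4$. Let $\varepsilon_\nu(n)$ be the infimum of the accuracies of the semidefinite models of $\mathcal E_n$ of order at most $n^\nu$. For all large $n$,*

$$c_\nu(\log n)^{-16}\ \le\ \varepsilon_\nu(n)\ \le\ C(\log n)^{-1/8}.$$

*Proof.* The lower bound follows from Theorem 2.1, since $n^{1/10}/\log n\to\infty$. The set $\mathcal E_n$ satisfies (3.1), and item 2 of Theorem 3.1 applies with $k=3$, $x_0=0$ and $\sigma=1$. Choosing $\varepsilon$ so that $C_3\varepsilon^{-8}=\log n$ gives the upper bound. □

## Conclusion

With one ball constraint, polynomial-time solvability comes with an exact semidefinite model of linear size. With three ellipsoids, polynomial-time solvability remains, but semidefinite models fall far behind. For the fixed, well-conditioned ellipsoids (2), a model of polynomial size can make its error tend to zero, but no faster than a power of $1/\log n$. A method of polynomial size that reaches higher accuracy on these problems must therefore use the objective when it builds its relaxations, or use something other than a semidefinite relaxation.

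Two questions remain. First, the exponents of $\varepsilon$ in Theorems 2.1 and 3.1 do not match, and we have not tried to optimize them. Second, Lemma 2.8 verifies two quadratic forms and uses a third constraint to normalize the points, so it does not apply to two ellipsoids. For the two trust-region subproblem with bounded coefficients and a fixed Slater margin, Theorem 3.1 gives order $n^3\exp(O(\varepsilon^{-7}))$. We do not know whether order polynomial in $n$ and $1/\varepsilon$ is possible there.

## Bibliography

[1] N. ALON, L. BABAI, and A. ITAI. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7:567–583, 1986.

[2] N. ALON, Y. MATIAS, and M. SZEGEDY. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58:137–147, 1999.

[3] K. ANSTREICHER. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.*, 27:368–378, 2017.

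[4] B. BARAK, P. RAGHAVENDRA, and D. STEURER. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.

[5] A. BARVINOK. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10:1–13, 1993.

[6] A. BEN-TAL, A. NEMIROVSKI, and C. ROOS. Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM J. Optim.*, 13:535–560, 2002.

[7] D. BIENSTOCK. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26:488–498, 2016.

[8] S. BOYD, L. EL GHAOUI, E. FERON, and V. BALAKRISHNAN. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[9] G. BRAUN, S. POKUTTA, and D. ZINK. Affine reductions for LPs and SDPs. *Math. Program.*, 173:281–312, 2019.

[10] J. BRIËT, D. DADUSH, and S. POKUTTA. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153:179–199, 2015.

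[11] S. BURER and K. ANSTREICHER. Second-order-cone constraints for extended trust-region subproblems. *SIAM J. Optim.*, 23:432–451, 2013.

[12] S. BURER and K. ANSTREICHER. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[13] M. CELIS, J. DENNIS, and R. TAPIA. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*, pages 71–82. SIAM, 1985.

[14] C. FORTIN. *Computing the Local Minimizers of a Large and Sparse Trust-Region Subproblem*. PhD thesis, McGill University, 2004.

[15] S. GHARIBIAN, C. HECHT, and D. RUDOLPH. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

[16] J. GOUVEIA, P. PARRILO, and R. THOMAS. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[17] J. LEE, P. RAGHAVENDRA, and D. STEURER. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

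[18] A. NEMIROVSKI, C. ROOS, and T. TERLAKY. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86:463–473, 1999.

[19] F. RENDL and H. WOLKOWICZ. A semidefinite framework for trust region subproblems with applications to large scale minimization. *Math. Program.*, 77:273–299, 1997.

[20] T. ROTHVOSS. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[21] C. SCHEIDERER. Sums of squares of regular functions on real algebraic varieties. *Trans. Amer. Math. Soc.*, 352:1039–1069, 2000.

[22] C. SCHEIDERER. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[23] G. STENGLE. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 12:167–174, 1996.

[24] J. STURM and S. ZHANG. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28:246–267, 2003.

[25] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
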